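\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{property}[theorem]{Property}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cDM}{{}_{\rm c}D^\alpha_-}
\newcommand{\DP}{D^\alpha_+}

\begin{document}

\title[Finite formulas in the fractional Noether's theorem]{Finite formulas in the fractional Noether's theorem. Exact order of the least drift of a normalized $N$-term formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bourdin's fractional Noether's theorem gives a constant of motion of a symmetric Pontryagin's system of order $0<\alpha<1$ as an infinite series, to be truncated in practice. We determine how well a finite formula can do. We allow any formula that uses $N$ linear measurements of the symmetry generator along the state, depends arbitrarily on the adjoint variable, and is exact for constant generators. The least worst-case drift, over trajectories whose fractional derivatives are bounded by $1$, is
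\[
\sin(\pi\alpha)\,N^{(1-\alpha)/2}\exp\big(-\pi\sqrt{2(1+\alpha)N}\,\big),\qquad N\geq2,
\]
up to absolute constant factors. The lower bound holds along smooth optimal trajectories of planar, rotation-invariant, strictly convex linear-quadratic problems with time-dependent coefficients. We also find the exact order under $\CC^k$ bounds.

Without assuming exactness for constant generators, we classify the continuous bilinear relations of finite rank that hold along all these trajectories. Finally, we give an autonomous problem for which Bourdin's series diverges at every interior time other than the midpoint.
\end{abstract}

\maketitle

\section*{Introduction}
In classical optimal control, a symmetry with generator $g$ makes the product $g\cdot p$ constant along the extremals, where $p$ is the adjoint variable. For a system driven by a Caputo derivative of order $0<\alpha<1$, Frederico and Torres \cite{FT} showed that a symmetry yields instead the identity
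\begin{equation}\label{eqT}
T(g,p):=\cDM g\cdot p-g\cdot\DP p=0 .
\end{equation}
Integrating it gives a conserved quantity in integral form. This is the approach of Atanackovi\'c, Konjik, Pilipovi\'c and Simi\'c \cite{AKPS}, see also \cite{CS}, and a double integral version appears in the work of Lukashchuk \cite{Luk}.

In order to get an explicit expression, Bourdin \cite{B}, following his work with Cresson and Greff \cite{BCG}, wrote $T(g,p)$ as the derivative of a series in which $g$ and $p$ are separated. On $[0,1]$ this \textit{transfer formula} gives the constant of motion
\begin{equation}\label{eqseries}
\sum_{r=0}^\infty\Big[(-1)^rI_-^{r+1-\alpha}\big(g-g(0)\big)\cdot p^{(r)}+g^{(r)}\cdot I_+^{r+1-\alpha}p\Big],
\end{equation}
provided that $g$ and $p$ are smooth on $[0,1]$ and satisfy a convergence condition. Both papers propose to compute the constant by truncation. No rate is given there, and we know of no later rate or obstruction. This raises the question: \textit{how nearly constant can a formula with $N$ terms be, if its terms may be chosen freely?}

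In this paper we answer this question up to constant factors. Our formulas read $g$ through $N$ arbitrary time-dependent linear functionals and may depend on $p$ in any way. They are normalized by being exact when $g$ is constant, as every truncation of \eqref{eqseries} is. For an integer $k\geq0$, put
\begin{equation}\label{eqrho}
\rho_N:=\sin(\pi\alpha)\,N^{\frac{1-\alpha}{2}-k}\exp\Big(-\pi\sqrt{2(1+\alpha+2k)N}\Big).
\end{equation}
Theorem \ref{thmmain} states the following for $N\geq2k+2$, with constants $c,C>0$ depending only on $k$.
\begin{itemize}
\item One bilinear $N$-term formula varies by at most $C\rho_N$ along every solution of \eqref{eqT} such that $p(1)=0$ and $\cDM g$, $\DP p$ have $\CC^k$ norm at most $1$. For $k=0$, no classical derivative of the trajectory is needed.
\item Every normalized $N$-term formula varies by at least $c\rho_N$ along some smooth optimal trajectory obeying the same bounds. The problem, which depends on the formula, is planar, rotation-invariant, linear-quadratic and strictly convex, and its time-dependent coefficients have $\CC^k$ norm at most $1$.
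\end{itemize}
Thus no normalized finite formula is exact, and no fixed amount of smoothness makes the convergence geometric. The estimates are uniform in $\alpha$, so they also describe how the obstruction disappears in the classical limit.

We add two complements. Theorem \ref{thmclass} drops the normalization: a continuous bilinear relation of finite rank valid along our optimal trajectories is a combination of \eqref{eqT} and its derivatives at finitely many times, and of one boundary relation. Theorem \ref{thmdiv} shows that \eqref{eqseries} itself can be far from optimal: for an autonomous linear-quadratic problem, whose solution is not smooth at the endpoints, its terms grow geometrically at every $t\in\,]0,1[$ with $t\neq1/2$.

Root-exponential rates have a long history in approximation theory, starting with Newman \cite{New}. Widom \cite{Wid} found them for eigenvalues of Hankel matrices, on the logarithmic scale. For recent results on exponential sums and power-law memory, see \cite{Gauss,Song}. These works approximate a kernel or an operator. Here the lower bound has to hold on optimal trajectories, which are constrained by \eqref{eqT} at every time, and we also determine the power of $N$ and the dependence on $\alpha$. Several of our tools are borrowed. The reduction to functions with few sign changes is that of Hobby and Rice \cite{HR}, used for low-rank approximation by Micchelli and Pinkus \cite{MP}. Testing against a Blaschke product and applying Jensen's inequality follows Newman and Andersson \cite{And}. The upper bound uses Blaschke products as in Fisher and Micchelli \cite{FM}, with nodes distributed in the manner of Ganelius \cite{Gan}.

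Section \ref{sec1} fixes the notation. Section \ref{sec2} defines the formulas and the control problems and proves the main result. Section \ref{sec3} treats bilinear relations without normalization, and Section \ref{sec4} gives the example of divergence. The technical lemmas are proved in Appendix \ref{appA}.

\section{Reminder on fractional calculus and Pontryagin's systems}\label{sec1}
Throughout, $0<\alpha<1$ and the time interval is $[0,1]$. We fix an integer $k\geq0$ and write $\Vert f\Vert_k:=\max_{j\leq k}\sup|f^{(j)}|$, where $|\cdot|$ is the Euclidean norm. The letters $c$, $C$, with or without indices, denote positive constants depending only on $k$.

\subsection{Fractional operators}\label{sec11}
For $\operatorname{Re}z>0$, the Riemann-Liouville integrals are
\[
I_-^zf(t):=\frac1{\Gamma(z)}\int_0^t(t-y)^{z-1}f(y)\,dy,\qquad
I_+^zf(t):=\frac1{\Gamma(z)}\int_t^1(y-t)^{z-1}f(y)\,dy .
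\]
They satisfy $I_\pm^zI_\pm^{z'}=I_\pm^{z+z'}$, see \cite{SKM}. As in \cite{B}, we set $\cDM g:=\frac d{dt}I_-^{1-\alpha}(g-g(0))$ and $\DP p:=-\frac d{dt}I_+^{1-\alpha}p$. We denote by $E_-^k$ and $E_+^k$ the spaces of curves of the respective forms
\begin{equation}\label{eqE}
g=g(0)+I_-^\alpha\varphi,\qquad p=I_+^\alpha\psi,\qquad\varphi,\psi\in\CC^k([0,1],\R^d).
\end{equation}
Then $\varphi=\cDM g$ and $\psi=\DP p$.

Let $\DD_-$ be the space of $\CC^\infty$ curves on $[0,1]$ that are constant near $0$, and $\DD_+$ the space of those that vanish near $1$. If $\varphi$ is smooth and vanishes near $0$, the same is true of $I_-^\alpha\varphi$, and $(I_-^\alpha\varphi)^{(j)}=I_-^\alpha\varphi^{(j)}$. The symmetric statement holds for $\psi\in\DD_+$. Since $\Gamma(1+\alpha)>3/4$, such functions satisfy
\begin{equation}\label{eqbound}
\Vert I_-^\alpha\varphi\Vert_k\leq2\Vert\varphi\Vert_k,\qquad\Vert I_+^\alpha\psi\Vert_k\leq2\Vert\psi\Vert_k .
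\end{equation}
The same remarks apply to the order $1-\alpha$. Hence $\DD_-\times\DD_+$ consists exactly of the couples \eqref{eqE} with $\varphi,\psi$ smooth, $\varphi=0$ near $0$ and $\psi=0$ near $1$.

\subsection{Pontryagin's systems and symmetries}
Consider the cost $\int_0^1L(q,u,t)\,dt$ over continuous controls $u$, where $\cDM q=f(q,u,t)$ and $q(0)=A$. Here $L$ and $f$ are of class $\CC^2$, and $f$ is globally Lipschitz in its first variable. Put $H(x,v,w,t):=L(x,v,t)+w\cdot f(x,v,t)$. By \cite[Section 2.2]{B}, a control $u$ is a critical point of the cost if and only if there are $q\in E^0_-$ and $p\in E^0_+$ with
\begin{equation}\tag{PS}\label{eqps}
\cDM q=\frac{\partial H}{\partial w},\qquad\DP p=\frac{\partial H}{\partial x},\qquad\frac{\partial H}{\partial v}=0,\qquad\big(q(0),p(1)\big)=(A,0),
\end{equation}
the derivatives of $H$ being taken at $(q,u,p,t)$.

If the system has a one parameter group of symmetries and $g$ is its generator evaluated along $q$, then \eqref{eqT} holds, see \cite{FT} and \cite[Section 5]{B}. For affine groups, such as translations and rotations, $g$ automatically belongs to $E_-^0$.

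\section{A class of finite formulas}\label{sec2}

\subsection{Presentation of the problem}
For $(g,p)\in E_-^0\times E_+^0$, the quantity to be approximated is
\[
\NN(g,p)(t):=-\int_t^1T(g,p)\,dy .
\]
For $\alpha=1$ it would be $g(t)\cdot p(t)$. Let
\[
J_t(\varphi,\psi):=\frac1{\Gamma(\alpha)}\int_0^t\!\!\int_t^1(y'-y)^{\alpha-1}\varphi(y)\cdot\psi(y')\,dy'\,dy .
\]

\begin{property}\label{propN}
With the notation \eqref{eqE}, for all $t\in[0,1]$,
\begin{gather}
\NN(g,p)(t)=g(0)\cdot I_+^{1-\alpha}p(t)+J_t(\varphi,\psi),\label{eqN}\\
J_t(\varphi,\psi)=\int_\R\frac{\sin\pi\alpha}{\cosh2\pi\xi+\cos\pi\alpha}\;I_-^{\frac{1-\alpha}2+i\xi}\big(g-g(0)\big)(t)\cdot I_+^{\frac{1-\alpha}2-i\xi}p(t)\,d\xi,\label{eqMB}
\end{gather}
where the dot product in \eqref{eqMB} is extended bilinearly to $\C^d$.
\end{property}

\begin{proof}
The integrals $\int_t^1I_-^\alpha\varphi\cdot\psi$ and $\int_t^1\varphi\cdot I_+^\alpha\psi$ are those of the integrand of $J_t$ over $\{y<y',\ t<y'\}$ and over $\{t<y<y'\}$. Their difference is $J_t(\varphi,\psi)$. Since $\int_t^1\psi=I_+^{1-\alpha}p(t)$, we get \eqref{eqN}.

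Put $s:=\frac{1+\alpha}2+i\xi$. By Euler's beta integral, the Fourier transform of $(2\cosh(\sigma/2))^{\alpha-1}$ is $|\Gamma(1-s)|^2/\Gamma(1-\alpha)$. Fourier inversion at $\sigma=\log(x/x')$ gives, for $x,x'>0$,
\begin{equation}\label{eqkernel}
\frac{(x+x')^{\alpha-1}}{\Gamma(\alpha)}=\frac{\sin\pi\alpha}{2\pi^2}\int_\R|\Gamma(1-s)|^2\,x^{s-1}x'^{\,\bar s-1}\,d\xi .
\end{equation}
Take $x=t-y$ and $x'=y'-t$. Fubini's theorem, the semi-group property and the equality $|\Gamma(s)\Gamma(1-s)|^2=2\pi^2/(\cosh2\pi\xi+\cos\pi\alpha)$ yield \eqref{eqMB}.
\end{proof}

Formula \eqref{eqN} is a variant of the double integrals of \cite{AKPS,Luk}. Formula \eqref{eqMB}, in the spirit of Osler's integral Leibniz rule \cite{Osl}, is a transfer formula that always converges. Like \eqref{eqseries}, it uses infinitely many measurements of $g$. We now allow only finitely many.

\begin{definition}\label{defformula}
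A \emph{normalized $N$-term formula} is a map, defined at least on $\DD_-\times\DD_+$, of the form
\[
Q(g,p)(t)=\Phi\big(t,\Lambda_{1,t}\,g,\dots,\Lambda_{N,t}\,g,\,p\big)\in\R,
\]
such that
\begin{equation}\label{eqnorm}
Q(g,p)=g\cdot I_+^{1-\alpha}p\quad\text{whenever $g$ is constant.}
\end{equation}
Here each $\Lambda_{r,t}$ is a linear functional on scalar functions, applied to each coordinate of $g$. The function $\Phi$ is arbitrary, and its last argument is the whole curve $p$. No continuity is required. The formula is \emph{bilinear} if $Q(g,p)(t)=\sum_{r=1}^N\Lambda_{r,t}\,g\cdot\Lambda'_{r,t}\,p$ with linear functionals $\Lambda'_{r,t}$.
\end{definition}

The sum of the first $n\geq1$ brackets of \eqref{eqseries} is a bilinear normalized $2n$-term formula. Some normalization is necessary, since $Q=0$ is conserved. Condition \eqref{eqnorm} only asks that $Q=\NN$ for the generators of translations.

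\subsection{A class of rotation-invariant problems}
Take $d=2$ and identify $\R^2$ with $\C$, so that $x\cdot w=\operatorname{Re}(\bar xw)$. Let $\PP_k$ be the class of problems
\[
L(x,v,t)=\tfrac12\big(\mu(t)|x|^2+|v|^2\big),\qquad f(x,v,t)=\lambda(t)x+v,\qquad A=1,
\]
where $\lambda:[0,1]\to\C$ and $\mu:[0,1]\to[0,\infty[$ are $\CC^\infty$, with $\Vert\lambda\Vert_k\leq1$ and $\Vert\mu\Vert_k\leq1$. The rotations $(x,v,w)\mapsto e^{i\theta}(x,v,w)$ are symmetries, and $g=iq$. System \eqref{eqps} becomes $u=-p$ and
\begin{equation}\label{eqlq}
\cDM q=\lambda q-p,\qquad\DP p=\mu q+\bar\lambda p,\qquad\big(q(0),p(1)\big)=(1,0).
\end{equation}
The cost is strictly convex in $u$. So if $(q,p)$ solves \eqref{eqlq}, then $u=-p$ is the unique minimizer, and we call $(q,p)$ an \textit{optimal trajectory of $\PP_k$}.

The next lemma provides optimal trajectories that depend on two free functions.

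\begin{lemma}\label{lemreal}
Let $\varphi,\psi\in\CC^\infty([0,1],[-1,1])$, with $\varphi=0$ near $0$ and $\psi=0$ near $1$. Let $\chi\in\DD_+$ be non-increasing, with values in $[0,1]$, and equal to $1$ on the support of $\psi$. For $0<\eps\leq1/100$, put
\[
\eta:=I_-^\alpha\varphi,\quad\psi_1:=\eps(2\chi+\psi),\quad p_1:=I_+^\alpha\psi_1,\quad\psi_2:=-T(\eta,p_1),\quad p_2:=I_+^\alpha\psi_2 .
\]
Then $(q,p):=(1+i\eps\eta,\ p_1+i\eps p_2)$ belongs to $\DD_-\times\DD_+$ and is an optimal trajectory of $\PP_0$.

If moreover $\Vert\varphi\Vert_k,\Vert\psi\Vert_k\leq1$, and $\eps$ is small enough in terms of $k$ and $\Vert\chi\Vert_k$ only, then it is an optimal trajectory of $\PP_k$, and $\Vert\cDM q\Vert_k,\Vert\DP p\Vert_k\leq1$.
\end{lemma}

\begin{proof}
We have $\psi_2=\eta\psi_1-\varphi p_1$. By Section \ref{sec11}, $(q,p)\in\DD_-\times\DD_+$. Since $|q|\geq1$, the functions
\[
\lambda:=\frac{\cDM q+p}q,\qquad\mu:=\frac{\DP p-\bar\lambda p}q
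\]
are smooth, and \eqref{eqlq} holds. Furthermore
\begin{align*}
\mu|q|^2&=\bar q\,\DP p-\overline{\cDM q}\;p-|p|^2\\
&=\psi_1+\eps^2(\eta\psi_2-\varphi p_2)-p_1^2-\eps^2p_2^2+i\eps(\psi_2-\eta\psi_1+\varphi p_1).
\end{align*}
The imaginary part vanishes, so $\mu$ is real.

As $\chi$ is non-increasing, $I_+^\alpha\chi\leq2\chi$. We obtain in turn
\[
|\eta|\leq2,\qquad\eps\chi\leq\psi_1\leq3\eps\chi,\qquad|p_1|\leq6\eps\chi,\qquad|\psi_2|\leq12\eps\chi,\qquad|p_2|\leq24\eps\chi .
\]
Hence $\big|\mu|q|^2-\psi_1\big|\leq(48\eps^2+36\eps+576\eps^3)\,\eps\chi\leq\eps\chi$, which gives $0\leq\mu\leq4\eps$. Also $|\lambda|\leq7\eps+24\eps^2\leq1$.

Under the additional assumptions, \eqref{eqbound} and the Leibniz rule show that $\cDM q$, $\DP p$, $p$, $\lambda$ and $\mu$ are $O(\eps)$ in $\CC^k$, with a constant depending only on $k$ and $\Vert\chi\Vert_k$.
\end{proof}

\subsection{The exact order}
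For bounded measurable functions $h,\tilde h$ on $]0,1[$, and with $I_+^0$ the identity, let
\[
\HH(h,\tilde h):=\frac1{\Gamma(\alpha)}\int_0^1\!\!\int_0^1(x+x')^{\alpha-1}\,I_+^kh(x)\cdot I_+^k\tilde h(x')\,dx\,dx' .
\]
The following three lemmas are proved in Appendix \ref{appA}. In each of them $n\geq1$ is an integer, and $\rho_n$ is given by \eqref{eqrho}.

\begin{lemma}\label{lemlow}
If $h:\,]0,1[\,\to\{-1,1\}$ is a step function with at most $n$ sign changes, then $\HH(h,h)\geq c\rho_n$.
\end{lemma}

\begin{lemma}\label{lemup}
There are linear functionals $a_1,\dots,a_n$ on $L^\infty(0,1)$ such that, for all $d$ and all bounded measurable $h,\tilde h$ with values in $\R^d$,
\[
\Big|\HH(h,\tilde h)-\sum_{r=1}^na_r(h)\cdot a_r(\tilde h)\Big|\leq C\rho_n\Vert h\Vert_{L^\infty}\Vert\tilde h\Vert_{L^\infty}.
\]
\end{lemma}

\begin{lemma}\label{lemHR}
Let $2n$ linear functionals on $\CC_c^\infty(]0,1[,\R)^2$ and a number $\delta>0$ be given. Their common kernel contains a couple $(h_1,h_2)$, with $|h_1|,|h_2|\leq1$, such that $h_1$ or $h_2$ is within $L^1$ distance $\delta$ of a $\{-1,1\}$-valued step function with at most $n$ sign changes.
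\end{lemma}

\begin{theorem}\label{thmmain}
Let $k\geq0$, $0<\alpha<1$ and $N\geq2k+2$. The following hold with $c,C>0$ depending only on $k$.
\begin{enumerate}
\item There is a bilinear normalized $N$-term formula $Q_N$, the same in every dimension, such that for all $(g,p)\in E_-^k\times E_+^k$ and $t\in[0,1]$,
\[
|Q_N(g,p)(t)-\NN(g,p)(t)|\leq C\rho_N\,\Vert\cDM g\Vert_k\,\Vert\DP p\Vert_k .
\]
In particular, if \eqref{eqT} holds, then $Q_N(g,p)$ varies by at most twice this amount.
\item For every normalized $N$-term formula $Q$ in dimension $2$, there is an optimal trajectory $(q,p)\in\DD_-\times\DD_+$ of $\PP_k$ such that, with $g=iq$, we have $\Vert\cDM g\Vert_k\leq1$, $\Vert\DP p\Vert_k\leq1$ and
\[
\big|Q(g,p)(3/4)-Q(g,p)(1/4)\big|\geq c\rho_N .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use that $\rho_{N-2k-1}\leq C\rho_N$ and $\rho_{N+k}\geq c\rho_N$.

\smallskip
\textit{Proof of (1).} Use the notation \eqref{eqE} and fix $t$. Let $P$ be the Taylor polynomial of degree $k-1$ of $\varphi$ at $0$, and $\tilde P$ that of $\psi$ at $1$. Both are zero if $k=0$. Put
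\[
h(x):=\varphi^{(k)}(t-x)\,\mathbf 1_{x<t},\qquad\tilde h(x):=(-1)^k\psi^{(k)}(t+x)\,\mathbf 1_{x<1-t}.
\]
By Taylor's formula, $I_+^kh(x)=(\varphi-P)(t-x)\mathbf 1_{x<t}$ and $I_+^k\tilde h(x)=(\psi-\tilde P)(t+x)\mathbf 1_{x<1-t}$. So \eqref{eqN} reads
\[
\NN(g,p)(t)=g(0)\cdot I_+^{1-\alpha}p(t)+J_t(P,\psi)+J_t(\varphi-P,\tilde P)+\HH(h,\tilde h).
\]
Expanding $P$ and $\tilde P$ in monomials, we see that the first three terms form a sum of $1+2k$ products $\Lambda g\cdot\Lambda'p$. Define $Q_N$ by replacing the last term with the sum from Lemma \ref{lemup}, for $n=N-2k-1$. The error bound follows. If $g$ is constant, then $\varphi=0$, so \eqref{eqnorm} holds.

\smallskip
\textit{Proof of (2).} Let $t_1=1/4$ and $t_2=3/4$. We first build a perturbation that $Q$ does not detect at these two times.

Let $V$ be the space of couples $(h_1,h_2)\in\CC_c^\infty(]0,1[,\R)^2$ with $\int_0^1x^lh_j\,dx=0$ for $0\leq l<k$ and $j=1,2$. For such a couple, $I_+^kh_j$ has compact support in $]0,1[$. Define
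\[
\varphi(t_j-x/8):=8^{-k}I_+^kh_j(x)\qquad(0<x<1,\ j=1,2),
\]
and $\varphi:=0$ elsewhere. Then $\varphi$ is smooth and $\eta:=I_-^\alpha\varphi\in\DD_-$. The $2N$ numbers $\Lambda_{r,t_j}\eta$ are linear functionals on $V$. Extend them linearly to $\CC_c^\infty(]0,1[,\R)^2$, add the $2k$ moments, and apply Lemma \ref{lemHR} with $n=N+k$. We get $(h_1,h_2)\in V$ such that $\Vert\varphi\Vert_k\leq1$ and
\begin{equation}\label{eqblind}
\Lambda_{r,t_j}\eta=0\qquad(1\leq r\leq N,\ j=1,2).
\end{equation}
For functions bounded by $1$ we have $|\HH(h,h)-\HH(\tilde h,\tilde h)|\leq4\Vert h-\tilde h\Vert_{L^1}$. So, if $\delta$ is small enough, Lemma \ref{lemlow} gives an index $j_0$ with
\[
\HH(h_{j_0},h_{j_0})\geq c\rho_N .
\]

Now put $\psi(t_{j_0}+x/8):=8^{-k}I_+^kh_{j_0}(x)$ for $0<x<1$, and $\psi:=0$ elsewhere. Then $\Vert\psi\Vert_k\leq1$. Fix once and for all a cut-off $\chi$ as in Lemma \ref{lemreal}, equal to $1$ on $[0,7/8]$, and then an admissible $\eps$ depending only on $k$. That lemma, applied to $(\varphi,\psi)$ and to $(\varphi,-\psi)$, gives two optimal trajectories $(q,p^\pm)$ of $\PP_k$ with the required bounds.

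Here $g=iq=-\eps\eta+i$. By \eqref{eqblind}, $g$ has the same measurements at $t_1$ and $t_2$ as the constant curve $i$. Using \eqref{eqnorm}, the definition of $\psi_2^\pm$, and \eqref{eqN}, we find
\[
Q(g,p^\pm)(t_j)=i\cdot I_+^{1-\alpha}p^\pm(t_j)=\eps\int_{t_j}^1\psi_2^\pm=\eps\,\NN(\eta,p_1^\pm)(t_j)=\eps^2J_{t_j}(\varphi,2\chi\pm\psi).
\]
Therefore, for one of the two signs,
\[
|Q(g,p^\pm)(t_2)-Q(g,p^\pm)(t_1)|\geq\eps^2\,|J_{t_2}(\varphi,\psi)-J_{t_1}(\varphi,\psi)| .
\]
If $j_0=1$, then $J_{t_2}(\varphi,\psi)=0$, and $J_{t_1}$ involves $\varphi$ only on $[0,t_1]$. If $j_0=2$, the difference involves $\varphi$ only on $[t_1,t_2]$. In both cases a change of variables shows that the right side equals $\eps^2\,8^{-1-\alpha-2k}\,\HH(h_{j_0},h_{j_0})$, which is at least $c\rho_N$.
\end{proof}

\subsection{Remark 1: the number of terms}
For fixed $\alpha$ and $k$, the least number of terms that guarantees a drift at most $\delta$ under the above bounds is equivalent to
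\[
\frac{\log^2(1/\delta)}{2\pi^2(1+\alpha+2k)}\qquad\text{as }\delta\to0 .
\]
For $k=0$, part (1) applies to every solution of \eqref{eqps} with an affine symmetry. For $k\geq1$, membership in $E_-^k\times E_+^k$ is a real restriction, because solutions are often singular at the endpoints. The functionals in $Q_N$ do not depend on the control problem. They come from the eigenfunctions of an explicit integral operator, see Appendix \ref{appup}.

\subsection{Remark 2: the classical case}
For $\alpha=1$ the single product $g\cdot p$ is exact. Since $c$ and $C$ do not depend on $\alpha$, for each fixed $N\geq2k+2$ the least drift is of exact order $1-\alpha$ as $\alpha\to1$. So no normalized formula with a bounded number of terms is conserved to first order in $1-\alpha$.

\section{Bilinear relations without normalization}\label{sec3}
If a bilinear formula $Q$ is exactly conserved, then $Q(g,p)(t')-Q(g,p)(t)$ is a bilinear form of finite rank that vanishes along the trajectories. Some such forms are obvious: the values of $T(g,p)$ and of its derivatives, and
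\[
\int_0^1T(g,p)\,dt=-g(0)\cdot I_+^{1-\alpha}p(0).
\]
For $\alpha=1$ there are also the integrals of $T(g,p)$ over subintervals, and these make up the classical Noether's theorem. For $0<\alpha<1$ only the obvious ones remain.

\begin{theorem}\label{thmclass}
Let $B(g,p)=\sum_{r=1}^N\Lambda_rg\cdot\Lambda'_rp$, where $\Lambda_r,\Lambda'_r$ are continuous linear functionals on $\CC^\infty([0,1],\R)$. Assume that $B(iq,p)=0$ for every optimal trajectory $(q,p)\in\DD_-\times\DD_+$ of $\PP_0$. Then there are finitely many reals $\beta_j$, times $\tau_j\in[0,1[$ and integers $n_j\geq0$ such that, on $\DD_-\times\DD_+$,
\[
B(g,p)=\beta_0\int_0^1T(g,p)\,dt+\sum_{j\geq1}\beta_j\,T(g,p)^{(n_j)}(\tau_j).
\]
\end{theorem}

\begin{proof}
It suffices to prove the formula for scalar $g$ and $p$. Define a distribution $m$ on $]-\infty,1[$, supported in $[0,1[$, by $\langle m,\zeta\rangle:=-B\big(1,I_+^\alpha(\zeta|_{[0,1]})\big)$. It depends only on $\zeta|_{[0,1]}$, so it acts on $\DD_+$. For the trajectories of Lemma \ref{lemreal},
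\[
0=B(iq,p)=-\eps B(\eta,p_1)+\eps B(1,p_2)=-\eps\big(B(\eta,p_1)-\langle m,T(\eta,p_1)\rangle\big).
\]
Subtract the identities obtained for $\psi$ and $-\psi$, and rescale $\varphi$ and $\psi$. This gives
\begin{equation}\label{eqBm}
B(g,p)=\langle m,T(g,p)\rangle
\end{equation}
for all $(g,p)\in\DD_-\times\DD_+$ with $g(0)=0$. For $g=1$, Equality \eqref{eqBm} is the definition of $m$. So it holds on all of $\DD_-\times\DD_+$, and it remains to identify $m$.

The form $b(\varphi,\psi):=\langle m,\varphi I_+^\alpha\psi-\psi I_-^\alpha\varphi\rangle$ on $\CC_c^\infty(]0,1[)^2$ has rank at most $N$. It vanishes when the support of $\psi$ lies to the left of that of $\varphi$. Call $t\in\,]0,1[$ \textit{singular} if $b$ is non-zero on $\CC_c^\infty(U)^2$ for every open interval $U\subset\,]0,1[$ containing $t$. With $N+1$ singular points we could form a triangular matrix $\big(b(\varphi_j,\psi_l)\big)$ of size $N+1$ with non-zero diagonal entries. Hence there are at most $N$ singular points.

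Suppose that $b$ vanishes on $\CC_c^\infty(U)^2$. Let $U_1,U_2\subset U$ be open intervals with disjoint closures, with $U_1$ on the left. On $U_1\times U_2$ the distribution kernel of $b$ is
\[
\frac{(y'-y)^{\alpha-1}}{\Gamma(\alpha)}\,(m\otimes1-1\otimes m).
\]
The first factor is smooth and positive, so $m\otimes1=1\otimes m$ there. Thus $m'=0$ on $U_1$ and on $U_2$, and therefore on $U$. It follows that $m=m_0+m_1$, where $m_0$ is a step function on $]0,1[$ extended by zero, and $m_1$ is a finite combination of derivatives of Dirac masses at $0$ and at the singular points.

By the Leibniz rule, $m_1$ contributes a form of finite rank to $b$. Hence so does $m_0$. Suppose that $m_0$ jumps at some $t\in\,]0,1[$. For $\varphi$ supported just to the left of $t$ and $\psi$ just to the right, its contribution is $\big(m_0(t^-)-m_0(t^+)\big)J_t(\varphi,\psi)$. After a change of variables, this is a non-zero multiple of $\HH$ with $k=0$. By \eqref{eqH} below, $\HH$ is positive definite, so it has infinite rank. This contradiction shows that $m_0$ is constant on $]0,1[$.
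\end{proof}

\section{An example of divergence}\label{sec4}
We now compare $Q_N$ with the truncations of \eqref{eqseries} on one autonomous problem. We use the following result of Flajolet and Odlyzko \cite{FO}. Let $F$ be holomorphic in $\{|\zeta|<1+\delta\}\setminus[1,\infty[$ for some $\delta>0$, and suppose that $F(\zeta)\sim K(1-\zeta)^\alpha$ as $\zeta\to1$ in this domain, with $K\neq0$. Then $F^{(r)}(0)/r!\sim Kr^{-1-\alpha}/\Gamma(-\alpha)$.

\begin{theorem}\label{thmdiv}
Let $\lambda=i/20$ and $\mu=1/400$. Then \eqref{eqlq} has a solution $(q,p)$ that is analytic on $]0,1[$. Let $g=iq$. For every $t\in\,]0,1[$ with $t\neq1/2$, there is $K_t>0$ such that the absolute value of the $r$-th bracket of \eqref{eqseries} at time $t$ is equivalent, as $r\to\infty$, to
\[
K_t\;r^{-2-\alpha}\max\Big(\frac t{1-t},\frac{1-t}t\Big)^r .
\]
In particular, the series diverges at $t$.
\end{theorem}

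\begin{proof}
Put $\eps=1/20$ and $p=\eps y$. The system becomes
\begin{equation}\label{eqfix}
q=1+\eps I_-^\alpha(iq-y),\qquad y=\eps I_+^\alpha(q-iy).
\end{equation}
Let $\Omega:=\{|z-1/2|<1\}\setminus\big(]-\infty,0]\cup[1,\infty[\big)$. Let $X$ be the Banach space of bounded holomorphic functions on $\Omega$ that have limits at $0$ and at $1$. For $z\in\Omega$, the segments $]0,z]$ and $[z,1[$ lie in $\Omega$. So the formulas
\[
I_-^\alpha F(z)=\frac{z^\alpha}{\Gamma(\alpha)}\int_0^1(1-\theta)^{\alpha-1}F(\theta z)\,d\theta,\quad
I_+^\alpha F(z)=\frac{(1-z)^\alpha}{\Gamma(\alpha)}\int_0^1\theta^{\alpha-1}F\big(z+\theta(1-z)\big)\,d\theta
\]
define operators on $X$ of norm at most $(3/2)^\alpha/\Gamma(1+\alpha)\leq2$. The linear part of \eqref{eqfix} thus has norm at most $1/5$ on $X^2$ with the maximum norm. The Neumann series gives a solution with $|q-1|\leq1/4$ and $|y|\leq1/4$ on $\Omega$.

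Let $\varphi=\cDM g=-\eps(q+iy)$ and $\psi=\DP p=\eps^2(q-iy)$. Then $\varphi(0)=-\eps(1+iy(0))$ and $\psi(1)=\eps^2q(1)$. Both $1+iy(0)$ and $q(1)$ lie within $1/4$ of $1$, so $\varphi(0)\cdot\psi(1)\neq0$. The $r$-th bracket of \eqref{eqseries} is
\[
(-1)^rI_-^{r+1}\varphi\cdot p^{(r)}+g^{(r)}\cdot I_+^{r+1}\psi .
\]

Let $1/2<t<1$. As $z\to1$ in $\Omega$, we have $p(z)\sim\psi(1)(1-z)^\alpha/\Gamma(1+\alpha)$. Apply the result quoted above to $\zeta\mapsto p(t+(1-t)\zeta)$, and use the continuity of $\varphi$ at $0$. This gives
\[
p^{(r)}(t)=\frac{r!\,(1-t)^{\alpha-r}\,r^{-1-\alpha}}{\Gamma(1+\alpha)\Gamma(-\alpha)}\big(\psi(1)+o(1)\big),\qquad
I_-^{r+1}\varphi(t)=\frac{t^{r+1}}{(r+1)!}\big(\varphi(0)+o(1)\big).
\]
So the first product has the stated size. The second is $O(1/r)$, because $|g^{(r)}(t)|\leq2\,r!\,(1-t)^{-r}$ by Cauchy's inequality, and $|I_+^{r+1}\psi(t)|\leq(1-t)^{r+1}/(r+1)!$.

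For $0<t<1/2$ the two products exchange their roles, using $g(z)-g(0)\sim\varphi(0)z^\alpha/\Gamma(1+\alpha)$ as $z\to0$.
\end{proof}

This does not contradict the theorem of \cite{B}, whose assumption of smoothness on the closed interval fails here. Along the same trajectory, the formulas $Q_N$ of Theorem \ref{thmmain} with $k=0$ converge uniformly, with error at most $C\rho_N$.

\appendix
\section{Technical proofs}\label{appA}
Put $\nu:=\alpha+2k$ and $\gamma:=1+\nu$, so that $\rho_n=\sin(\pi\alpha)\,n^{(1-\nu)/2}e^{-\pi\sqrt{2\gamma n}}$.

\subsection{Diagonalization of $\HH$}
For a bounded real function $h$, let
\[
\mathcal Mh(\xi):=\int_0^\infty e^{-(\gamma/2+i\xi)\sigma}h(e^{-\sigma})\,d\sigma .
\]
With $s=\frac{1+\alpha}2+i\xi$, Fubini's theorem gives $\int_0^1x^{s-1}I_+^kh\,dx=\frac{\Gamma(s)}{\Gamma(s+k)}\mathcal Mh(\xi)$. By \eqref{eqkernel},
\begin{equation}\label{eqH}
\HH(h,\tilde h)=\frac{\sin\pi\alpha}{2\pi^2}\int_\R\omega\;\mathcal Mh\;\overline{\mathcal M\tilde h}\;d\xi,\qquad\omega(\xi):=\Big|\frac{\Gamma(1-s)\Gamma(s)}{\Gamma(s+k)}\Big|^2 .
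\end{equation}
By Stirling's formula, $|\Gamma(2-s)|^2$ is comparable to $(1+|\xi|)^{2-\alpha}e^{-\pi|\xi|}$, uniformly in $\alpha$ and $\xi$. Moreover $|\xi|\leq|1-s|\leq1+|\xi|$, and $|s+j|$ is comparable to $1+|\xi|$ for $0\leq j<k$. Hence
\begin{equation}\label{eqomega}
c\,(1+|\xi|)^{-\nu}e^{-\pi|\xi|}\leq\omega(\xi)\leq C\,(1+\xi^{-2})(1+|\xi|)^{-\nu}e^{-\pi|\xi|}.
\end{equation}

\subsection{Proof of Lemma \ref{lemlow}}
Let $\sigma_j$ be the sign changes of $\sigma\mapsto h(e^{-\sigma})$ on $]0,\infty[$. There are at most $n$ of them. Put
\[
\theta:=1+n^{-1/2},\qquad R:=\pi\sqrt{2n/\gamma},\qquad F(z):=\pm e^{-z^2/R^2}\prod_j\tanh\frac{z-\sigma_j}{2\theta},
\]
with the sign chosen so that $h(e^{-\sigma})F(\sigma)=|F(\sigma)|$ for almost every $\sigma>0$.

On the strip $|\operatorname{Im}z|\leq\theta\pi/2$, the function $F$ is holomorphic and each $\tanh$ factor has modulus at most $1$. So $|F(z)|\leq Ce^{-(\operatorname{Re}z)^2/R^2}$ there. Shifting the contour to the two boundary lines and using Plancherel's theorem, we get $\int|\hat F|^2e^{\theta\pi|\xi|}d\xi\leq CR$. Since
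\[
(1+|\xi|)^\nu\leq n^{\nu/2}(1+|\xi|/\sqrt n)^\nu\leq Cn^{\nu/2}e^{\pi|\xi|/\sqrt n},
\]
Inequality \eqref{eqomega} yields $\int|\hat F|^2/\omega\,d\xi\leq Cn^{\nu/2}R$. By Parseval's identity, the Cauchy-Schwarz inequality and \eqref{eqH},
\begin{equation}\label{eqCS}
\Big(\int_0^\infty e^{-\gamma\sigma/2}|F|\,d\sigma\Big)^2=\Big|\frac1{2\pi}\int_\R\mathcal Mh\;\overline{\hat F}\,d\xi\Big|^2\leq C\,n^{\nu/2}R\;\frac{\HH(h,h)}{\sin\pi\alpha}.
\end{equation}

On the other hand, $\int_\R\log|\tanh(\sigma/2\theta)|\,d\sigma=-\theta\pi^2/2$, and the integrand is negative. Jensen's inequality on $[0,R]$ gives
\[
\int_0^Re^{-\gamma\sigma/2}|F|\,d\sigma\geq R\exp\Big(-\frac{\gamma R}4-\frac13-\frac{n\theta\pi^2}{2R}\Big)\geq cR\,e^{-\frac\pi2\sqrt{2\gamma n}},
\]
because $\frac{\gamma R}4=\frac{n\pi^2}{2R}=\frac\pi4\sqrt{2\gamma n}$. Inserting this in \eqref{eqCS} and using $R\geq c\sqrt n$ proves the lemma. \qed

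\subsection{A choice of nodes}
For $1/4\leq\kappa\leq k+1$, let
\[
G(\xi):=\log\frac{\xi^2+(2\kappa+1)^2}{\xi^2+1}.
\]
This function is even, positive and decreasing in $|\xi|$. It satisfies $\int_\R G=4\pi\kappa$, $G(\xi)\leq C(1+|\xi|)^{-2}$ and $\int_{-1}^1G\geq c_1$.

\begin{lemma}\label{lemnodes}
For every $S\geq0$ there are distinct reals $\xi_1,\dots,\xi_m$, with $m\leq S^2/(4\pi^2\kappa)+C_0S$, such that for all $\xi\in\R$,
\[
(1+|\xi|)^{-\nu}\exp\Big(-\pi|\xi|-\sum_{j=1}^mG(\xi-\xi_j)\Big)\leq C(1+S)^{-\nu}e^{-S}.
\]
\end{lemma}

\begin{proof}
For $\pi|\xi|\geq S$ the inequality holds with any nodes, so we consider $\pi|\xi|<S$. Put
\[
D_0(y):=\frac{(S-\pi|y|)_+}{4\pi\kappa},\qquad\ell(y):=\Big(\log\frac{1+S}{1+|y|}\Big)_+ .
\]
Since $G$ is even and $\frac12(|\xi-y|+|\xi+y|)=\max(|\xi|,|y|)$,
\begin{align*}
G*D_0(\xi)&\geq\int_{-S}^S\big(S-\pi\max(|\xi|,|y|)\big)\frac{G(y)}{4\pi\kappa}\,dy\\
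&\geq(S-\pi|\xi|)\Big(1-\frac C{1+S}\Big)-C_1\int_{|\xi|}^S\frac{dy}{1+y}\ \geq\ S-\pi|\xi|-C-C_1\ell(\xi).
\end{align*}
The function $\ell$ is non-negative and $1$-Lipschitz, so $G*\ell\geq c_1(\ell-1)$. Let $D:=D_0+C_2\ell$ with $C_2:=(C_1+2k+1)/c_1$. Then
\[
G*D(\xi)\geq S-\pi|\xi|+\nu\ell(\xi)-C,\qquad\int_\R D\leq\frac{S^2}{4\pi^2\kappa}+2C_2S .
\]
Let $W(y):=\int_{-\infty}^yD$. For $1\leq j\leq m:=\lfloor\int D\rfloor$, let $\xi_j$ be the first point where $W=j$. The counting function of these nodes is $\lfloor W\rfloor$, so an integration by parts gives
\[
\Big|\sum_jG(\xi-\xi_j)-G*D(\xi)\Big|\leq\int_\R|G'|=2G(0)\leq C .
\]
Hence $\pi|\xi|+\sum_jG(\xi-\xi_j)\geq S+\nu\ell(\xi)-C$, which is the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lemup}}\label{appup}
Let $\delta:=1/(4\sqrt n)$ and $\kappa:=\gamma/2-\delta\in[1/4,k+1]$. Let $K$ be the operator on $L^2(0,\infty)$ with the real, symmetric, square integrable kernel
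\[
e^{-\kappa(\sigma+\sigma')}\int_\R\omega(\xi)\cos\big(\xi(\sigma-\sigma')\big)\,d\xi .
\]
If $F$ is the Laplace transform of $f$, then $\langle Kf,f\rangle=\int\omega(\xi)|F(\kappa+i\xi)|^2d\xi$. So $K$ is compact and non-negative. Let $e_1\geq e_2\geq\dots$ be its eigenvalues, with real orthonormal eigenfunctions $f_r$. We claim that
\begin{equation}\label{eqeig}
e_{n+1}\leq Cn^{-\nu/2}e^{-\pi\sqrt{2\gamma n}}.
\end{equation}

Apply Lemma \ref{lemnodes} with $S:=\big(2\pi\sqrt{\kappa(n-1)}-2\pi^2\kappa C_0\big)_+$. Then $m\leq n-1$. Since $0\leq\gamma n-2\kappa(n-1)\leq\gamma+\sqrt n/2$, we have $S\geq\pi\sqrt{2\gamma n}-C$, and hence $1+S\geq c\sqrt n$. Consider the Blaschke product of the right half-plane
\[
\Pi(z):=\frac{z-\kappa}{z+\kappa}\prod_{j=1}^m\frac{z-\kappa-1-i\xi_j}{z+\kappa+1-i\xi_j}.
\]
It satisfies
\[
|\Pi(\kappa+i\xi)|^2=\frac{\xi^2}{\xi^2+4\kappa^2}\exp\Big(-\sum_jG(\xi-\xi_j)\Big).
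\]
By \eqref{eqomega} and Lemma \ref{lemnodes}, $\omega(\xi)|\Pi(\kappa+i\xi)|^2\leq C(1+S)^{-\nu}e^{-S}$.

The complex-valued $f$ whose transform $F$ vanishes at the zeros of $\Pi$ form a subspace of codimension at most $n$. For such $f$, the quotient $F/\Pi$ lies in the Hardy space $H^2$ of the half-plane and has the same norm as $F$. Therefore $\int|F/\Pi|^2(\kappa+i\xi)\,d\xi\leq2\pi\Vert f\Vert_{L^2}^2$, and so
\[
\langle Kf,f\rangle\leq C(1+S)^{-\nu}e^{-S}\Vert f\Vert_{L^2}^2 .
\]
The min-max principle gives \eqref{eqeig}.

For a bounded $h$, put $f_h(\sigma):=e^{-\delta\sigma}h(e^{-\sigma})$. Then $\Vert f_h\Vert^2_{L^2}\leq2\sqrt n\,\Vert h\Vert_{L^\infty}^2$, and \eqref{eqH} reads $\HH(h,\tilde h)=\frac{\sin\pi\alpha}{2\pi^2}\langle Kf_h,f_{\tilde h}\rangle$. Define
\[
a_r(h):=\Big(\frac{e_r\sin\pi\alpha}{2\pi^2}\Big)^{1/2}\langle f_h,f_r\rangle .
\]
The error is then at most $\frac{\sin\pi\alpha}{2\pi^2}\,e_{n+1}\Vert f_h\Vert_{L^2}\Vert f_{\tilde h}\Vert_{L^2}$. For vector-valued functions, the same bound follows by summing over the coordinates and using the Cauchy-Schwarz inequality. We conclude with \eqref{eqeig}. \qed

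\subsection{Proof of Lemma \ref{lemHR}}
We regard a couple $(h_1,h_2)$ as one function on $]0,1[\,\cup\,]1,2[$. For $z$ in the unit sphere of $\R^{2n+1}$, cut $]0,2[$ into consecutive intervals of lengths $2z_l^2$, and let $s_z$ equal the sign of $z_l$ on the $l$-th one. The map $z\mapsto s_z$ is odd and continuous into $L^1$, and $s_z$ has at most $2n$ sign changes.

Cut $]0,2[$ also into $2M$ open cells of length $1/M$. In each cell choose a smooth compactly supported function $\chi_l$ with values in $[0,1]$ and mean at least $1-1/M$. Put $h_z:=\sum_lm_l(z)\chi_l$, where $m_l(z)$ is the mean of $s_z$ on the $l$-th cell. Then $|h_z|\leq1$ and $\Vert h_z-s_z\Vert_{L^1}\leq(4n+2)/M$, which is at most $\delta$ for large $M$.

The map $z\mapsto h_z$ is odd and continuous into a finite-dimensional space, on which all linear functionals are continuous. By the Borsuk-Ulam theorem, the $2n$ given functionals all vanish on some $h_z$. Finally, one of $]0,1[$ and $]1,2[$ contains at most $n$ sign changes of $s_z$. \qed

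\begin{thebibliography}{99}

\bibitem{And} J.-E. Andersson. Optimal quadrature of $H^p$ functions. \textit{Math. Z.}, 172:55--62, 1980.

\bibitem{AKPS} T.M. Atanackovi\'c, S. Konjik, S. Pilipovi\'c and S. Simi\'c. Variational problems with fractional derivatives: invariance conditions and N\"other's theorem. \textit{Nonlinear Anal.}, 71:1504--1517, 2009.

\bibitem{B} L. Bourdin. A class of fractional optimal control problems and fractional Pontryagin's systems. Existence of a fractional Noether's theorem. arXiv:1203.1422, 2012.

\bibitem{BCG} L. Bourdin, J. Cresson and I. Greff. A continuous/discrete fractional Noether's theorem. arXiv:1203.1206, 2012.

\bibitem{CS} J. Cresson and A. Szafra\'nska. About the Noether's theorem for fractional Lagrangian systems and a generalization of the classical Jost method of proof. arXiv:1802.01735, 2018.

\bibitem{FM} S.D. Fisher and C.A. Micchelli. The $n$-width of sets of analytic functions. \textit{Duke Math. J.}, 47:789--801, 1980.

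\bibitem{FO} P. Flajolet and A. Odlyzko. Singularity analysis of generating functions. \textit{SIAM J. Discrete Math.}, 3:216--240, 1990.

\bibitem{FT} G.S.F. Frederico and D.F.M. Torres. Fractional optimal control in the sense of Caputo and the fractional Noether's theorem. arXiv:0712.1844, 2007.

\bibitem{Gan} T. Ganelius. Rational approximation to $x^\alpha$ on $[0,1]$. \textit{Anal. Math.}, 5:19--33, 1979.

\bibitem{HR} C.R. Hobby and J.R. Rice. A moment problem in $L_1$ approximation. \textit{Proc. Amer. Math. Soc.}, 16:665--670, 1965.

\bibitem{Luk} S.Yu. Lukashchuk. Conservation laws for time-fractional subdiffusion and diffusion-wave equations. arXiv:1405.7532, 2014.

\bibitem{MP} C.A. Micchelli and A. Pinkus. Best mean approximation to a 2-dimensional kernel by tensor products. \textit{Bull. Amer. Math. Soc.}, 83:400--402, 1977.

\bibitem{New} D.J. Newman. Rational approximation to $|x|$. \textit{Michigan Math. J.}, 11:11--14, 1964.

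\bibitem{Osl} T.J. Osler. The integral analog of the Leibniz rule. \textit{Math. Comp.}, 26:903--915, 1972.

\bibitem{SKM} S.G. Samko, A.A. Kilbas and O.I. Marichev. \textit{Fractional integrals and derivatives}. Gordon and Breach, 1993.

\bibitem{Gauss} Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.

\bibitem{Song} Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

\bibitem{Wid} H. Widom. Hankel matrices. \textit{Trans. Amer. Math. Soc.}, 121:1--35, 1966.

\end{thebibliography}

\end{document}
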